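\documentclass[11pt]{amsart}

\usepackage{a4wide, amsmath, amssymb, amsthm}
\usepackage{shuffle}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\d}{\mathrm{d}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\obX}{\overline{\mathbf{X}}}
\newcommand{\tbX}{\widetilde{\mathbf{X}}}
\newcommand{\tX}{\widetilde{\mathbb{X}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
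\newcommand{\cW}{\mathcal{W}}
\newcommand{\fg}{\mathfrak{g}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Sym}{Sym}

\title[Universal approximation without extending the path]{Universal approximation with non-geometric signatures without extending the path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  Universal approximation theorems for the It{\^o} signature, and for signatures of non-geometric rough paths in general, are obtained by adding time or bracket terms to the path. We prove that neither is needed for approximation in probability. Suppose that the bracket of a random $p$-rough path, $p \in (2,3)$, has a strictly monotone diagonal entry and is not of rank one on any interval. Then, whatever the law of the rough path, linear functionals of its own signature approximate every measurable functional of the unparametrized rough path. For continuous local martingales no condition is required: the closed linear span of the It{\^o} signature consists of all measurable functions of the signature. For Brownian motion in dimension at least two, the iterated It{\^o} integrals span a dense subspace of $L^q$ if and only if $q<1$.
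\end{abstract}

\maketitle

\noindent \textbf{Key words:} It{\^o} signature; universal approximation; non-geometric rough path; convergence in probability; local martingale; Runge approximation.

\noindent \textbf{MSC 2020 Classification:} Primary: 60L10; Secondary: 60H05; 60G44; 41A30.

\section{Introduction}

Signature methods regress a function of a path linearly on the iterated integrals of that path. Their usual justification is the Stone--Weierstrass theorem; see, e.g., \cite{LLN13}. It has two hypotheses. The features must separate paths, which holds up to tree-like equivalence \cite{HL10,BGLY16} and is enforced by adding time as a coordinate. And their linear span must be an algebra, which for weakly geometric rough paths is the shuffle identity.

For iterated It{\^o} integrals the shuffle identity fails. These are the integrals that represent trading gains, so several repairs have been proposed. Benth, Harang and Straum \cite{BHS24} add time and pass from linear to polynomial functionals. Guo, Wang and Zhang \cite{GWZ26} add time and transform a diffusion, where this is possible, into one with constant volatility. Ceylan, Kwossek and Pr{\"o}mel \cite{CKP26} keep linear functionals and treat all $p$-rough paths with $p \in (2,3)$, by adding time and the $d(d+1)/2$ entries of the bracket. They observe in \cite[Remark~2.10]{CKP26} that one of the two extensions can sometimes stand in for the other: time can be omitted if an entry of the bracket is strictly increasing, and the bracket can be omitted if it is linear in time and the path.

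In each case the object of interest, a linear functional of the It{\^o} signature of the given path, is replaced by a different one. For the Stratonovich signature of a multidimensional Brownian motion no such replacement is needed. It determines the path, by a theorem of Le Jan and Qian \cite{LQ13}, and its linear functionals are dense in $L^2$, by a theorem of Chevyrev, Ferrucci, Lee, Lyons, Oberhauser and Tapia \cite{CFL26}. The corresponding question for the It{\^o} signature seems to have an obvious negative answer. The iterated It{\^o} integrals of a Brownian motion $W$ span a finite-dimensional subspace of each Wiener chaos, and already $W^1_{T/2}-\frac12 W^1_T$ is orthogonal to all of them.

We show that the It{\^o} signature, with no extension at all, is nevertheless universal once the error is measured in probability. The mechanism can be seen in a small example. For every polynomial $F$, the random variable
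\begin{equation*}
  F(W^1_T)\int_0^T W^1_t \dd W^2_t - F'(W^1_T)\int_0^T t \dd W^2_t
\end{equation*}
is a linear functional of the It{\^o} signature of $(W^1,W^2)$. If $F$ is close to a fine sawtooth function, then $F(W^1_T)\approx 0$ and $F'(W^1_T)\approx -1$ with high probability. Hence $\int_0^T t \dd W^2_t$ is a limit of linear functionals. The It{\^o} correction, which destroys the shuffle identity, has produced a clock.

In Section~\ref{sec: signature} we prove the general identity behind this example: shuffling a linear functional with the powers of one letter multiplies it by a stochastic exponential and translates the path along its bracket. This is a pathwise relative of the Cameron--Martin formula.

Section~\ref{sec: UAT} contains the main result, Theorem~\ref{thm: main}. It concerns random rough paths whose bracket has a strictly monotone diagonal entry, in the spirit of \cite[Remark~2.10]{CKP26}, and is not of rank one on any interval. For every law on such rough paths, the limits in probability of linear functionals of the signature are exactly the measurable functionals of the unparametrized rough path. No martingale property and no moments are assumed. Consequently, uniform approximation on a compact set holds after removing a subset of arbitrarily small measure (Corollary~\ref{cor: compact}). This mode of approximation is weaker than the one in \cite[Theorem~2.8]{CKP26}, and necessarily so; see Remark~\ref{rem: sharp}. The proof shows that the closed span of the signature is stable under multiplication by more and more random variables. Its analytic ingredient is a statement of Runge type for heat polynomials, related to a theorem of Jones \cite{Jon75}.

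In Section~\ref{sec: semimartingales} we turn to continuous semimartingales. For time-homogeneous elliptic diffusions in dimension $d\ge2$, every functional of the path can be approximated. For local martingales we remove the non-degeneracy condition altogether. Thus, in every continuous model with an equivalent local martingale measure, nonlinear functions of the It{\^o} signature can approximate nothing that linear ones cannot (Theorem~\ref{thm: martingale}).

Finally, Section~\ref{sec: Brownian} locates the exact boundary for Brownian motion: its It{\^o} signature spans a dense subspace of $L^q$ if and only if $q<1$. Orthogonal systems that are complete in measure but not in $L^2$ are known from the work of Talalyan \cite{Tal60}. The iterated It{\^o} integrals form a natural example with infinite codimension.

\medskip
\noindent \textbf{Organization of the paper:} Section~\ref{sec: signature} fixes the notation and derives two identities for signatures. Section~\ref{sec: UAT} proves the universal approximation theorem for random rough paths. Sections~\ref{sec: semimartingales} and~\ref{sec: Brownian} treat semimartingales and Brownian motion. Appendix~\ref{appendix} contains the proof of a martingale estimate.

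\section{The signature of non-geometric rough paths}\label{sec: signature}

Background on the notions below can be found in \cite{Reu93} and \cite{LCL07,FV10}. Throughout, $T>0$ and $p\in(2,3)$ are fixed, and all paths are continuous and start at the origin.

\subsection{Algebraic preliminaries}

Let $T(\R^d)$ and $T((\R^d))$ be the algebras of tensor polynomials and tensor series, with the product written as juxtaposition and with the canonical pairing $\langle\cdot,\cdot\rangle$. For a word $I=(i_1,\dots,i_m)$ we set $e_I:=e_{i_1}\cdots e_{i_m}$. The shuffle product is denoted by $\shuffle$, and $\fg\subset T((\R^d))$ is the space of Lie series.

Lie series are primitive for the coproduct dual to $\shuffle$. Hence, for $\xi_1,\dots,\xi_n\in\fg$, a group-like element $g$ and $\ell,\ell'\in T(\R^d)$,
\begin{equation}\label{eq: Leibniz}
  \langle \ell\shuffle\ell',\xi_1\cdots\xi_n g\rangle=\sum_{J\subset\{1,\dots,n\}}\langle \ell,\xi_J g\rangle\langle\ell',\xi_{J^c}g\rangle,
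\end{equation}
where $\xi_J$ is the ordered product over $J$. Define $n$-linear forms on $\fg$ by
\begin{equation*}
  \ell^g_{[n]}(\xi_1,\dots,\xi_n):=\langle\ell,\xi_1\cdots\xi_n g\rangle,\qquad n\ge0,
\end{equation*}
and omit the superscript if $g=1$. Then \eqref{eq: Leibniz} says that
\begin{equation}\label{eq: homomorphism}
  \ell\mapsto\sum_{n\ge0}\epsilon^n\ell^g_{[n]}\quad\text{is a homomorphism for the shuffle products.}
\end{equation}
The forms $\ell^g_{[n]}$ involve only the levels of the $\xi_j$ up to the degree of $\ell$. Whenever they are paired with the signature of a $\fg$-valued rough path, we may therefore replace $\fg$ by a finite-dimensional truncation.

\subsection{Rough paths and their translations}

A \emph{rough path} $\bX=(X,\X^{(2)})\in\cC^p$ consists of a path $X\colon[0,T]\to\R^d$ of finite $p$-variation and a continuous two-parameter function $\X^{(2)}$ of finite $p/2$-variation satisfying Chen's relation. Its \emph{bracket} is the symmetric matrix-valued path $A=[\bX]$ of finite $p/2$-variation with increments
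\begin{equation}\label{eq: bracket}
  A_{s,t}=X_{s,t}\otimes X_{s,t}-\X^{(2)}_{s,t}-(\X^{(2)}_{s,t})^\top.
\end{equation}
Its \emph{signature} $\X_{s,t}=S(\bX)_{s,t}\in T((\R^d))$ is given by Lyons' extension theorem \cite[Theorem~3.7]{LCL07}, and $\X_t:=\X_{0,t}$.

For two-parameter functions we write $\Xi\simeq\Xi'$ if every coordinate of $\Xi_{s,t}-\Xi'_{s,t}$ is $O(\omega(s,t)^{3/p})$ for some control function $\omega$. Suppose that $M$ is a continuous multiplicative functional in a finite-dimensional algebra and $\Xi\simeq M$. Then
\begin{equation}\label{eq: product}
  M_{s,t}=\lim\prod_k\Xi_{t_k,t_{k+1}}
\end{equation}
along partitions of $[s,t]$ with vanishing mesh size. Indeed, expanding the product and merging adjacent factors $M$ bounds the error by $\sum_{j\ge1}C^{j+1}(\sum_k|\Xi_{t_k,t_{k+1}}-M_{t_k,t_{k+1}}|)^j$. In particular, multiplicative functionals with $M\simeq M'$ are equal. By truncation, both facts extend to the algebras of series used below.

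Let $Y$ be a path of finite $p/2$-variation and $\epsilon\in\R$. Young integration defines the rough path $Y+\epsilon\bX$ over $Y+\epsilon X$, whose signature is characterized by
\begin{equation}\label{eq: translation}
  S(Y+\epsilon\bX)_{s,t}\simeq1+Y_{s,t}+\epsilon X_{s,t}+\epsilon^2\X^{(2)}_{s,t}.
\end{equation}
By \eqref{eq: product}, level $m$ of $S(zY+\epsilon\bX)_T$ is a homogeneous polynomial of degree $m$ in $(z,\epsilon)$.

\subsection{Two identities for signatures}

The first identity describes what remains of the shuffle identity when one factor is a power of a letter.

\begin{proposition}\label{prop: shift}
  Let $\bX\in\cC^p$ have bracket $A$, and let $\lambda\in\R^d$ and $\ell\in T(\R^d)$. Then, as formal power series in $z$,
  \begin{equation*}
    \sum_{k\ge0}z^k\langle\lambda^{\otimes k}\shuffle\ell,\X_T\rangle=\exp\Big(z\,\lambda\cdot X_T-\frac{z^2}{2}\,\lambda\cdot A_T\lambda\Big)\,\langle\ell,S(\bX-zA\lambda)_T\rangle .
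  \end{equation*}
  The last factor is a polynomial in $z$.
\end{proposition}

\begin{proof}
  Let $\tau\colon T((\R^d))\to T((\R^d))[[z]]$ be the algebra homomorphism given by the substitution $e_i\mapsto e_i+z\lambda_i$. The left-hand side equals $\langle\ell,\tau\X_T\rangle$. The functional $\tau\X_{s,t}$ is multiplicative. Omitting the subscripts $s,t$ and using \eqref{eq: bracket}, we have
  \begin{align*}
    \tau\X&\simeq1+X+z\,\lambda\cdot X+\X^{(2)}+z\big(\X^{(2)}+(\X^{(2)})^\top\big)\lambda+z^2\,\lambda\cdot\X^{(2)}\lambda\\
    &=1+X+\X^{(2)}-zA\lambda+z(\lambda\cdot X)(1+X)+\frac{z^2}{2}\big((\lambda\cdot X)^2-\lambda\cdot A\lambda\big)\\
    &\simeq\exp\Big(z\,\lambda\cdot X-\frac{z^2}{2}\,\lambda\cdot A\lambda\Big)S(\bX-zA\lambda).
  \end{align*}
  The last expression is multiplicative as well, so it equals $\tau\X$.
\end{proof}

The second identity is a variation of constants formula. Let $Y$ have finite $p/2$-variation, let $g_t:=S(Y)_t$ be its signature, which is group-like, and set
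\begin{equation*}
  G_t\colon\R^d\to\fg,\qquad G_tx:=g_t\,x\,g_t^{-1}.
\end{equation*}
Since $G$ has finite $p/2$-variation, $(1,G_sX_{s,t},(G_s\otimes G_s)\X^{(2)}_{s,t})$ is multiplicative up to $\simeq$. By \cite[Theorem~4.3]{LCL07} it agrees up to $\simeq$ with a $\fg$-valued rough path $\tbX=\int G\dd\bX$. We denote the signature of $\tbX$ by $\tX$.

\begin{proposition}\label{prop: expansion}
  For every $\ell\in T(\R^d)$,
  \begin{equation*}
    \langle\ell,S(Y+\epsilon\bX)_T\rangle=\sum_{n\ge0}\epsilon^n\langle\ell^{g_T}_{[n]},\tX_T\rangle\quad\text{and}\quad\langle\ell,S(Y+\epsilon\bX)_T\,g_T^{-1}\rangle=\sum_{n\ge0}\epsilon^n\langle\ell_{[n]},\tX_T\rangle .
  \end{equation*}
\end{proposition}

\begin{proof}
  The functional $U_{s,t}:=g_sS(Y+\epsilon\bX)_{s,t}\,g_t^{-1}$ is multiplicative. From \eqref{eq: translation} and $g_t^{-1}\simeq(1-Y_{s,t})g_s^{-1}$ we get
  \begin{equation}\label{eq: U}
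    U_{s,t}\simeq g_s\big(1+\epsilon X_{s,t}+\epsilon^2\X^{(2)}_{s,t}\big)g_s^{-1}.
  \end{equation}
  The image of $\tX_{s,t}$ under the homomorphism $\xi_1\otimes\dots\otimes\xi_n\mapsto\epsilon^n\xi_1\cdots\xi_n$ is multiplicative and also satisfies \eqref{eq: U}. So it equals $U_{s,t}$, and both formulas follow.
\end{proof}

We associate with $\ell$ and $Y$ the $\R^d$-valued path $H$ given by $H^j_t:=\langle\ell,G_te_j\rangle$. The component $\ell_{[1]}$ of $\tbX$ has terminal value and terminal bracket
\begin{equation}\label{eq: L}
  \int_0^TH_t\cdot\d X_t\qquad\text{and}\qquad\int_0^TH_t\cdot\d A_t\,H_t,
\end{equation}
both being Young integrals.

The path $H$ is explicit for line integrals. For a polynomial one-form $\alpha=\sum_j\alpha_j\dd y^j$ there is $\ell_\alpha\in T(\R^d)$, without constant term, such that $\langle\ell_\alpha,S(Y)_T\rangle=\int_Y\alpha$ for all $Y$. With $F_{ij}:=\partial_i\alpha_j-\partial_j\alpha_i$ and $\ell=\ell_\alpha$, we have
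\begin{equation}\label{eq: one-form}
  \langle\ell_\alpha,g_t[e_i,e_j]g_t^{-1}\rangle=F_{ij}(Y_t),\qquad H^j_t=\alpha_j(0)+\sum_i\int_0^tF_{ij}(Y_s)\dd Y^i_s.
\end{equation}
For the first formula, follow $Y$ up to time $t$, go around a square of side $\eta$ in the $(i,j)$-plane, and return along $Y$. This loop has signature $g_t(1+\eta^2[e_i,e_j]+O(\eta^3))g_t^{-1}$, and Green's theorem applies. The second formula follows since $\d(G_te_j)=g_t[\d Y_t,e_j]g_t^{-1}$.

\section{Universal approximation without extending the path}\label{sec: UAT}

Let $(\Omega,\mathcal F,\P)$ be a probability space and $L^0$ the space of real random variables with the topology of convergence in probability. Multiplication is continuous on $L^0$. We use two standard facts.
\begin{enumerate}
  \item[(F1)] A closed subalgebra of $L^0$ that contains the constants contains every random variable measurable with respect to the $\sigma$-algebra it generates. This follows from the Weierstrass and monotone class theorems.
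  \item[(F2)] If $\Phi$ is a Borel map between standard Borel spaces, then every Borel function that is constant on the fibers of $\Phi$ is a Borel function of $\Phi$. This follows from Lusin's separation theorem \cite[Theorem~14.7]{Kec95}.
\end{enumerate}

\subsection{A decoupling lemma}

The next lemma separates the two factors in Proposition~\ref{prop: shift}. As in Runge's theorem for the heat equation \cite{Jon75}, the idea is that heat polynomials can be prescribed independently on sets separated by gaps.

\begin{lemma}\label{lemma: decoupling}
  Let $\cV\subset L^0$ be a closed linear subspace and $B_1,B_2,Q_0,\dots,Q_m\in L^0$. Suppose that all coefficients of the formal power series
  \begin{equation*}
    \exp(zB_1+z^2B_2)\sum_{j=0}^mz^jQ_j
  \end{equation*}
  lie in $\cV$. Then $f_1(B_1)f_2(B_2)Q_j\in\cV$ for all $j$ and all continuous functions $f_1,f_2$.
\end{lemma}

\begin{proof}
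  Let $\delta>0$. There is a compact nowhere dense set $D\subset\R$ that contains all $m+3$ random variables with probability at least $1-\delta$: remove from a large interval small neighborhoods of a countable dense set of points that are not atoms. Write $(b_1,b_2,q_0,\dots,q_m)$ for the coordinates on $K:=D^{m+3}$, and set
  \begin{equation*}
    q(z):=\sum_jz^jq_j,\qquad\psi_0:=0,\qquad\psi_1(z):=zb_1,\qquad\psi_2(z):=zb_1+z^2b_2.
  \end{equation*}
  It suffices to approximate $f_1(b_1)f_2(b_2)q_j$ uniformly on $K$ by linear combinations of the Taylor coefficients of $e^{\psi_2(z)}q(z)$. By the Hahn--Banach theorem, we must show that a finite signed measure $\mu$ on $K$ with $\int e^{\psi_2(z)}q(z)\dd\mu=0$ for all $z\in\mathbb C$ satisfies $\int f_1(b_1)f_2(b_2)q(z)\dd\mu=0$. This follows by using the next claim for $n=2$ and then for $n=1$.

  \emph{Claim.} If $\int e^{\psi_n(z)}q(z)\dd\nu=0$ for all $z$, then $\int f(b_n)e^{\psi_{n-1}(z)}q(z)\dd\nu=0$ for all $z$ and all continuous $f$.

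  Let $r\notin D$ be at distance $\eta>0$ from $D$, and consider the entire function
  \begin{equation*}
    \Gamma(z):=e^{-rz^n}\int_{\{b_n<r\}}e^{\psi_n(z)}q(z)\dd\nu=-e^{-rz^n}\int_{\{b_n>r\}}e^{\psi_n(z)}q(z)\dd\nu.
  \end{equation*}
  Using the first expression if $\operatorname{Re}z^n\ge0$ and the second one otherwise, we obtain
  \begin{equation*}
    \log|\Gamma(z)|\le-\eta|\operatorname{Re}z^n|+o(|z|^n)\qquad\text{as }|z|\to\infty.
  \end{equation*}
  The mean of $\log|\Gamma|$ over the circle $|z|=R$ therefore tends to $-\infty$ as $R\to\infty$. By Jensen's formula, $\Gamma\equiv0$. Hence $\int h(b_n)e^{\psi_n(z)}q(z)\dd\nu=0$ for every step function $h$ with jumps outside $D$. As $D$ is nowhere dense, these are dense in $C(D;\mathbb C)$. For fixed $z$ we may thus take $h(b)=f(b)e^{-z^nb}$, which proves the claim.
\end{proof}

\subsection{Multipliers of the closed span}

Let $\bX$ be a \emph{random rough path}, that is, a $\cC^p$-valued map whose coordinates $X_t$ and $\X^{(2)}_{s,t}$ are random variables. We set
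\begin{equation*}
  \cV:=\overline{\{\langle\ell,\X_T\rangle:\ell\in T(\R^d)\}}\subset L^0,\qquad\cM:=\{B\in L^0:B\cV\subset\cV\}.
\end{equation*}
Then $\cM$ is a closed subalgebra containing the constants, so (F1) applies to it. Since $1\in\cV$, we have $\cM\subset\cV$. To prove that $B\in\cM$, it suffices to check that $B\langle e_I,\X_T\rangle\in\cV$ for all words $I$. A vector or tensor is said to lie in $\cM$ if all its coordinates do.

\begin{proposition}\label{prop: multipliers}
  Let $\bX$ be any random rough path, with bracket $A$. Let $\lambda\in\R^d$ and $Y:=A\lambda$. Then $X_T$ and $g_T=S(Y)_T$ lie in $\cM$, and so do the two integrals in \eqref{eq: L}, for every $\ell\in T(\R^d)$. Moreover, $\langle\ell_{[n]},\tX_T\rangle\in\cV$ for all $\ell$ and $n$.
\end{proposition}

\begin{proof}
  Let $I$ be a word of length $m$ and write $g:=g_T$.

  \emph{Step 1.} By Proposition~\ref{prop: shift}, Lemma~\ref{lemma: decoupling} applies with $B_1=\lambda\cdot X_T$ and
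  \begin{equation*}
    \sum_jz^jQ_j=\langle e_I,S(\bX-zY)_T\rangle.
  \end{equation*}
  Since $Q_0=\langle e_I,\X_T\rangle$, we get $\lambda\cdot X_T\in\cM$ for every $\lambda$. We also get $Q_j\in\cV$ for all $j$, and by homogeneity $\langle e_I,S(Y+\epsilon\bX)_T\rangle=\sum_j(-1)^j\epsilon^{m-j}Q_j$. So Proposition~\ref{prop: expansion} gives
  \begin{equation}\label{eq: jets}
    \langle\ell^g_{[n]},\tX_T\rangle\in\cV\qquad\text{for all }\ell\in T(\R^d),\ n\ge0.
  \end{equation}
  Comparing the coefficients of $\epsilon^m$, and noting that $(e_I)^g_{[m]}=(e_I)_{[m]}$, we also have
  \begin{equation}\label{eq: top}
    \langle(e_I)^g_{[m]},\tX_T\rangle=\langle(e_I)_{[m]},\tX_T\rangle=\langle e_I,\X_T\rangle.
  \end{equation}

  \emph{Step 2.} By \eqref{eq: homomorphism} and $\ell^g_{[0]}=\langle\ell,g\rangle$,
  \begin{equation*}
    \sum_{k\ge0}\frac{z^k}{k!}(\ell^{\shuffle k}\shuffle e_I)^g_{[m]}=e^{z\langle\ell,g\rangle}R(z),
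  \end{equation*}
  where $R(z)$ is the coefficient of $\epsilon^m$ in $\exp_\shuffle(z\sum_{n\ge1}\epsilon^n\ell^g_{[n]})\shuffle\sum_{n\ge0}\epsilon^n(e_I)^g_{[n]}$. This is a polynomial in $z$ of degree at most $m$, with $R(0)=(e_I)^g_{[m]}$. We pair with $\tX_T$. By \eqref{eq: jets}, \eqref{eq: top} and Lemma~\ref{lemma: decoupling}, $\langle\ell,g\rangle\langle e_I,\X_T\rangle\in\cV$. Thus $g$, and with it $g^{-1}$, lies in $\cM$. Now \eqref{eq: jets} and the two formulas in Proposition~\ref{prop: expansion} show that $\langle\ell_{[n]},\tX_T\rangle\in\cV$ for all $\ell$ and $n$.

  \emph{Step 3.} The constant term of $\ell$ does not affect $H$, so we may assume $\ell_{[0]}=0$. By \eqref{eq: homomorphism}, $(\ell^{\shuffle k}\shuffle e_I)_{[k+m]}$ is the coefficient of $\epsilon^m$ in $(\ell_{[1]}+\epsilon\ell_{[2]}+\cdots)^{\shuffle k}\shuffle\sum_n\epsilon^n(e_I)_{[n]}$. Since $\ell_{[1]}^{\shuffle k}=k!\,\ell_{[1]}^{\otimes k}$, this yields
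  \begin{equation*}
    \sum_{k\ge0}\frac{z^k}{k!}(\ell^{\shuffle k}\shuffle e_I)_{[k+m]}=\sum_{k\ge0}z^k\,\ell_{[1]}^{\otimes k}\shuffle R'(z),
  \end{equation*}
  where $R'(z)$ is the coefficient of $\epsilon^m$ in $\exp_\shuffle(z\sum_{n\ge1}\epsilon^n\ell_{[n+1]})\shuffle\sum_{n\ge0}\epsilon^n(e_I)_{[n]}$. Again this is a polynomial in $z$, and $R'(0)=(e_I)_{[m]}$.

  We pair with $\tX_T$. By Step~2, the coefficients on the left lie in $\cV$. By Proposition~\ref{prop: shift}, applied to the rough path $\tbX$ and the letter $\ell_{[1]}$, the right-hand side becomes
  \begin{equation}\label{eq: twisted}
    \exp\Big(z\int_0^TH\cdot\d X-\frac{z^2}{2}\int_0^TH\cdot\d A\,H\Big)\,\big\langle R'(z),S(\tbX-z[\tbX]\ell_{[1]})_T\big\rangle.
  \end{equation}
  The last factor is a polynomial in $z$, with constant term $\langle e_I,\X_T\rangle$ by \eqref{eq: top}. So Lemma~\ref{lemma: decoupling} shows that both integrals lie in $\cM$.
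\end{proof}

\subsection{The universal approximation theorem}

The signature does not see the parametrization of a rough path. We fix a canonical one by means of the bracket.

\begin{definition}\label{def: clocked}
  A rough path $\bX$ is \emph{clocked} if $t\mapsto[\bX]^{11}_t$ is monotone and $(X_{s,t},\X^{(2)}_{s,t})=0$ whenever $[\bX]^{11}_{s,t}=0$. It is then a reparametrization of a unique rough path $\obX$ with
  \begin{equation*}
    [\obX]^{11}_t=\kappa t,\quad t\in[0,T],\qquad\text{where }\kappa:=[\bX]^{11}_T/T.
  \end{equation*}
  It is \emph{non-degenerate} if there is no non-empty open interval on which $[\obX]$ is continuously differentiable with a derivative of rank one.
\end{definition}

Every rough path with strictly monotone $[\bX]^{11}$ is clocked. Since $\cV$ is invariant under linear changes of coordinates, any deterministic direction can play the role of $e_1$. Some non-degeneracy is needed to recover the path: for $d=1$, Proposition~\ref{prop: shift} shows that the signature depends on $(X_T,A_T)$ only.

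For a clocked random rough path, passing from $\bX$ to $\obX$ changes neither $\cV$ nor $\cM$. We may therefore assume $\bX=\obX$. The following observation will be used repeatedly.
\begin{enumerate}
  \item[(F3)] Let $\kappa\in\cM$, let $\cL\subset L^0$ be a closed subspace with $\cM\cL\subset\cL$, and let $Z$ be a continuous process that starts at $0$ and vanishes on $\{\kappa=0\}$. If $\int_0^T\phi(\kappa t)\dd Z_t\in\cL$ for all polynomials $\phi$, then $Z_t\in\cL$ for all $t$.
\end{enumerate}
Indeed, multiplying by $\kappa^{-n}1_{\{\kappa\neq0\}}\in\cM$ shows that $\int_0^T\phi(t)\dd Z_t\in\cL$ for all polynomials $\phi$. Now let $\phi(T)=0$, let $-\phi'$ run through an approximate identity, and integrate by parts.

\begin{proposition}\label{prop: recovery}
  Let $\bX=\obX$ be a clocked random rough path with bracket $A$. Then $A_t$ and
  \begin{equation*}
    N^{jk}_t:=\int_0^t\big(X^j_s\dd A^{1k}_s-X^1_s\dd A^{jk}_s\big),\qquad1\le j,k\le d,
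  \end{equation*}
  lie in $\cM$ for every $t\in[0,T]$.
\end{proposition}

\begin{proof}
  We first use Proposition~\ref{prop: multipliers} with $\lambda=e_1$, so that $Y^1_t=\kappa t$ and $Y^j=A^{1j}$. The random variables $\kappa$ and $\int_0^T\phi(\kappa t)\dd A^{1j}_t$ are linear functionals of $g_T$. By (F3), $A^{1j}_t\in\cM$.

  Next, let $\nu\perp e_1$ and $\alpha=\phi(y^1)\,\nu\cdot\d y$. By \eqref{eq: one-form}, $H_t=\phi(\kappa t)\nu+H^1_te_1$ with $H^1_t\in\cM$. In
  \begin{equation*}
    \int_0^TH\cdot\d A\,H=\int_0^T\phi(\kappa t)^2\dd(\nu\cdot A_t\nu)+2\int_0^T\phi(\kappa t)H^1_t\dd(\nu\cdot A_te_1)+\int_0^T(H^1_t)^2\dd A^{11}_t,
  \end{equation*}
  the left-hand side and the last two terms lie in $\cM$. Hence so does the remaining term. Polarization in $\phi$ and $\nu$, together with (F3), gives $A_t\in\cM$.

  Finally, let $\lambda$ be arbitrary, $j\neq1$ and $\alpha=\Phi(y^1)\dd y^j$ with $\Phi'=\phi$. Integration by parts and \eqref{eq: one-form} give
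  \begin{equation*}
    H_T\cdot X_T-\int_0^TH\cdot\d X=\int_0^T\phi(Y^1)\big(X^j\dd Y^1-X^1\dd Y^j\big),
  \end{equation*}
  and the left-hand side lies in $\cM$. With $\lambda=e_1+\eta e_k$ this reads
  \begin{equation*}
    \int_0^T\phi(\kappa t+\eta A^{1k}_t)\dd\big(N^{j1}_t+\eta N^{jk}_t\big)\in\cM,\qquad\eta\in\R.
  \end{equation*}
  Taking $\eta=0$, we get $N^{j1}_t\in\cM$ by (F3). The derivative at $\eta=0$ is
  \begin{equation*}
    \int_0^T\phi'(\kappa t)A^{1k}_t\dd N^{j1}_t+\int_0^T\phi(\kappa t)\dd N^{jk}_t.
  \end{equation*}
  Its first term lies in $\cM$, so the second does too, and $N^{jk}_t\in\cM$ by (F3). For $j=1$ we have $N^{1k}=0$.
\end{proof}

\begin{theorem}\label{thm: main}
  Let $p\in(2,3)$, and let $\bX$ be a random rough path that is almost surely clocked and non-degenerate. Then
  \begin{equation*}
    \cV=L^0(\sigma(\obX)).
  \end{equation*}
  That is, for every measurable real functional $f$ and every $\epsilon>0$, there is $\ell\in T(\R^d)$ such that
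  \begin{equation*}
    \P\big(|f(\obX)-\langle\ell,\X_T\rangle|>\epsilon\big)<\epsilon,
  \end{equation*}
  where $\X$ is the signature of $\bX$ itself.
\end{theorem}

\begin{proof}
  We assume $\bX=\obX$. The inclusion $\cV\subset L^0(\sigma(\bX))$ is clear. For the converse, we first recover the path and then its area.

  \emph{Step 1: $X_t\in\cM$.} Let $A$ be the bracket of a non-degenerate rough path with $A^{11}_t=\kappa t$ and $\kappa\ne0$. Suppose that two paths of finite $p$-variation give the same $N$. Their difference $\Delta$ satisfies
  \begin{equation}\label{eq: Delta}
    \Delta^j\dd A^{1k}=\Delta^1\dd A^{jk},\qquad1\le j,k\le d.
  \end{equation}
  On an open interval where $\Delta^1\neq0$, set $w:=\Delta/\Delta^1$. The case $k=1$ gives $\d A^{j1}=\kappa w^j\dd t$, and then $\d A^{jk}=\kappa w^jw^k\dd t$. This contradicts non-degeneracy. Hence $\Delta^1\equiv0$, and the case $k=1$ gives $\Delta\equiv0$. If $\kappa=0$, then $X\equiv0$.

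  Thus $(X,A)\mapsto(A,N)$ is injective on the set of pairs under consideration, which is Borel for the uniform topology. By (F2), (F1) and Proposition~\ref{prop: recovery}, $X_t\in\cM$.

  \emph{Step 2: linear functionals of the area.} Write the antisymmetric part of $\X^{(2)}_{0,t}$ as $Z_t=\sum_{i<j}Z^{ij}_t[e_i,e_j]$. This path has finite $p$-variation. Let $Y=Ae_1$, so that $g_t\in\cM$ for all $t$. For $\ell$ without constant term, define the Young integral
  \begin{equation*}
    \Lambda_\ell:=\int_0^T\langle\ell,g_t\dd Z_t\,g_t^{-1}\rangle,
  \end{equation*}
  and let $\cL$ be the closure of the $\cM$-linear span of all $\Lambda_\ell$. We claim that $Z^{ij}_t\in\cL$.

  By \eqref{eq: one-form}, the form $\Phi(y^1)\dd y^j$ gives $\int_0^T\Phi'(\kappa t)\dd Z^{1j}_t\in\cL$. So $Z^{1j}_t\in\cL$ by (F3). For $1<i<j$, the form $\phi(y^1)y^i\dd y^j$ gives
  \begin{equation*}
    \int_0^T\phi(\kappa t)\dd Z^{ij}_t+\int_0^T\phi'(\kappa t)Y^i_t\dd Z^{1j}_t\in\cL.
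  \end{equation*}
  The second integral is a limit of Riemann sums in $\cL$. So $Z^{ij}_t\in\cL$ by (F3).

  \emph{Step 3: polynomials of the area.} Let $\cW_r$ be the closure of the $\cM$-linear span of all products of at most $r$ of the variables $Z^{ij}_t$. We show by induction that $\cW_r\subset\cV$. We have $\cW_0=\cM\subset\cV$. Suppose that $\cW_{r-1}\subset\cV$. By Step~2 and polarization, it suffices to prove $\Lambda_\ell^r\in\cV$ for each $\ell$.

  By Proposition~\ref{prop: multipliers}, $V:=\langle(\ell^{\shuffle r})_{[2r]},\tX_T\rangle$ lies in $\cV$. By Proposition~\ref{prop: expansion}, \eqref{eq: U} and \eqref{eq: product}, $V$ is the limit, along deterministic partitions $\pi=(t_k)$, of the coefficient $V^\pi$ of $\epsilon^{2r}$ in
  \begin{equation*}
    \Big\langle\ell^{\shuffle r},\ \prod_kg_{t_k}\big(1+\epsilon X_{t_k,t_{k+1}}+\epsilon^2\X^{(2)}_{t_k,t_{k+1}}\big)g_{t_k}^{-1}\Big\rangle.
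  \end{equation*}
  Let $\mathbb A_k$ be the antisymmetric part of $\X^{(2)}_{t_k,t_{k+1}}$. The symmetric part lies in $\cM$ by \eqref{eq: bracket}, and $\mathbb A_k-Z_{t_k,t_{k+1}}\in\cM$ by Chen's relation. Modulo $\cW_{r-1}$, only the terms of $V^\pi$ with exactly $r$ factors $\mathbb A_k$ remain. Each $g_{t_k}\mathbb A_kg_{t_k}^{-1}$ is a Lie series, so \eqref{eq: Leibniz} gives
  \begin{equation*}
    V^\pi\equiv r!\sum_{k_1<\dots<k_r}a_{k_1}\cdots a_{k_r}\pmod{\cW_{r-1}},\qquad a_k:=\langle\ell,g_{t_k}\mathbb A_kg_{t_k}^{-1}\rangle.
  \end{equation*}
  Let $s_j:=\sum_ka_k^j\in\cW_j$. By Newton's identities, the right-hand side is $s_1^r$ plus a fixed linear combination of monomials $s_1^{n_1}\cdots s_r^{n_r}$ with $\sum_jjn_j=r$ and $n_1<r$.

  The sum $s_1$ differs by an element of $\cM$ from the left-point Riemann sum $\Lambda^\pi_\ell$ of $\Lambda_\ell$. So we may replace $s_1$ by $\Lambda^\pi_\ell$ modulo $\cW_{r-1}$. As the mesh size vanishes, $\Lambda^\pi_\ell\to\Lambda_\ell$. Moreover, $s_j\to0$ for $j\ge2$, because $|a_k|\le C\omega(t_k,t_{k+1})^{2/p}$ and $4/p>1$. Since $\cW_{r-1}$ is closed, $V-\Lambda_\ell^r\in\cW_{r-1}$. Hence $\Lambda^r_\ell\in\cV$, which completes the induction.

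  The closure of $\bigcup_r\cW_r$ is an algebra that contains the constants and all $X_t$ and $\X^{(2)}_{s,t}$, and it is contained in $\cV$. The theorem follows from (F1).
\end{proof}

The theorem has a version in the usual format of uniform approximation on compact sets.

\begin{corollary}\label{cor: compact}
  Let $K\subset\cC^p$ be a compact set of clocked non-degenerate rough paths on which $\bX\mapsto\obX$ is injective. Let $\mu$ be a Borel probability measure on $K$ and $\delta>0$. Then there is a compact set $K_\delta\subset K$ with $\mu(K_\delta)\ge1-\delta$ such that the functions $\bX\mapsto\langle\ell,\X_T\rangle$, $\ell\in T(\R^d)$, are dense in $C(K_\delta)$.
\end{corollary}

\begin{proof}
  Let $(f_n)_{n\ge1}$ be dense in $C(K)$. By (F2) and Theorem~\ref{thm: main}, each $f_n$ is a $\mu$-almost sure limit of linear functionals. By Egorov's theorem, the convergence is uniform on a compact set of measure at least $1-2^{-n}\delta$. Let $K_\delta$ be the intersection of these sets. The restrictions of the $f_n$ are dense in $C(K_\delta)$ by Tietze's theorem.
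\end{proof}

\begin{remark}\label{rem: sharp}
  One cannot take $K_\delta=K$. Let $d\ge2$ and $1/p<\beta<1/2$. Let $K$ consist of the rough paths with $\beta$-H{\"o}lder rough path norm at most $1$ that, for some $s\in[0,T]$, have bracket $(t\wedge s)I_d$ and are constant after time $s$. This set satisfies the assumptions of Corollary~\ref{cor: compact}. It contains the constant path, and it carries the law of the It{\^o} lift of a Brownian motion stopped when that norm reaches $1$. Both have expected signature $1$, so $[\bX]^{11}_T$ is not a uniform limit of linear functionals on $K$.
\end{remark}

\begin{remark}
  Theorem~\ref{thm: main} applies to the pathwise $\gamma$-signatures of \cite[Section~3]{CKP26} for $\gamma\ne\frac12$ and $d\ge2$. There the bracket is $(1-2\gamma)[X]$, where $[X]$ is F{\"o}llmer's quadratic variation. The hypotheses hold, for instance, if $[X]=\int a\dd C$ with $C$ continuous and strictly increasing and $a$ positive definite.
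\end{remark}

\section{Consequences for continuous semimartingales}\label{sec: semimartingales}

Let $X$ be a $d$-dimensional continuous semimartingale with $X_0=0$, on a filtered probability space satisfying the usual conditions. For $\gamma\in[0,1]$, its \emph{$\gamma$-signature} is the solution of the It{\^o} equation
\begin{equation}\label{eq: SDE}
  \X_{s,t}=1+\int_s^t\X_{s,u}\dd D_u,\qquad D:=\sum_iX^ie_i+\gamma\sum_{i,j}[X]^{ij}e_ie_j.
\end{equation}
The values $\gamma=0,\frac12,1$ give the It{\^o}, Stratonovich and backward It{\^o} signatures. Almost surely, $\X$ is the signature of the rough path formed by its first two levels, whose bracket is $(1-2\gamma)[X]$; see \cite[Chapter~14]{FV10} and \cite[Section~4]{CKP26}.

\begin{corollary}\label{cor: diffusion}
  Let $d\ge2$ and $\gamma\ne\frac12$, and suppose that $[X]=\int_0^\cdot a_t\dd t$ with $a_t$ positive definite. Let $\check X$ be the process $X$ run in the clock $[X]^{11}$. Then every measurable functional of $([X]^{11}_T,\check X)$ is a limit in probability of linear functionals of $\X_T$. If $a_t=a(X_t)$ for a Borel function $a$, this holds for every measurable functional of $X$.
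\end{corollary}

\begin{proof}
  The rough path is clocked and non-degenerate, so the first statement follows from Theorem~\ref{thm: main}. If $a_t=a(X_t)$, the inverse of the clock is $u\mapsto\int_0^ua^{11}(\check X_v)^{-1}\dd v$. So $\check X$ determines $X$.
\end{proof}

For a general martingale the signature need not determine the path. Linear functionals still approximate everything that it does determine. The proof uses the following estimate, which is shown in Appendix~\ref{appendix}. Let $h(v):=v\log(2+1/v)$ and $h(0):=0$. This function is increasing, and $\int_0^1\d v/h(v)=\infty$.

\begin{lemma}\label{lemma: self-normalized}
  Let $X$ be a continuous local martingale on $[0,\infty)$ with $\tr[X]_\infty<\infty$, and let $s\ge0$. Almost surely there is $C<\infty$ such that
  \begin{equation}\label{eq: self-normalized}
    (\nu\cdot X_{s,t})^2\le C\,h(\nu\cdot[X]_{s,t}\nu)\qquad\text{for all }t\ge s\text{ and all unit vectors }\nu.
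  \end{equation}
\end{lemma}

\begin{theorem}\label{thm: martingale}
  Let $d\ge1$ and $\gamma\in[0,1]$. Suppose that $X$ is a continuous local martingale under a probability measure equivalent to $\P$. Then the closure in probability of $\{\langle\ell,\X_T\rangle:\ell\in T(\R^d)\}$ equals $L^0(\sigma(\X_T))$.
\end{theorem}

\begin{proof}
  For $\gamma=\frac12$ this follows from the shuffle identity and (F1). Let $\gamma\neq\frac12$. We may assume that $X$ is a local martingale under $\P$. By (F1), it suffices to show that $\X_T\in\cM$.

  \emph{Step 1: normalization.} The density of $[X]$ with respect to $\tr[X]$ is a non-zero positive semidefinite matrix, so its kernel is a Lebesgue null set. By Fubini's theorem, after a deterministic rotation, $\d\tr[X]$ is almost surely absolutely continuous with respect to $\d[X]^{11}$. A continuous local martingale is constant wherever its quadratic variation is constant, so the rough path is clocked.

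  We pass to the clock $[X]^{11}$; see \cite[Chapter~V, \S1]{RY99}. Then $X$ is a continuous local martingale on $[0,\infty)$, constant after a finite stopping time $\theta$, with $[X]^{11}_t=t\wedge\theta$ and $\d[X]=a\dd t$. We must show that $\X_\theta\in\cM$. By Propositions~\ref{prop: multipliers} and~\ref{prop: recovery} and (F1), $\cM$ contains every Borel function of $([X],N,X_\theta)$, where $N$ is now formed with $[X]$ in place of $A$. Define the stopping times
  \begin{equation*}
    \rho(s):=\inf\{t>s:\rank[X]_{s,t}\ge2\}\wedge\theta,\qquad s\ge0.
  \end{equation*}
  They are non-decreasing in $s$, and $\rho(s)\ge s\wedge\theta$.

  \emph{Step 2: $X_{\rho(s)}\in\cM$.} We restrict to the Borel set of full measure of pairs $(X,[X])$ that have the path properties of Step~1 and satisfy \eqref{eq: self-normalized} for every rational starting time. Take two such pairs with the same $([X],N,X_\theta)$, and let $\Delta$ be the difference of the paths. By (F2), it suffices to show that $\Delta_{\rho(s)}=0$.

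  Suppose that $\Delta_{\rho(s)}\neq0$. Then $0<\rho(s)<\theta$, and there are rational numbers $0<u<\rho(s)<u'<\theta$ and $\delta>0$ with $|\Delta|\ge\delta$ on $[u,u']$. By \eqref{eq: Delta}, $\Delta^ja^{1k}=\Delta^1a^{jk}$ almost everywhere. Since $a^{11}=1$, the case $k=1$ shows that $\Delta^1\ne0$ almost everywhere on $[u,u']$. It follows that $a=(\tr a)\,\Delta\Delta^\top/|\Delta|^2$ there.

  For a unit vector $\nu\perp\Delta_u$ set $v(t):=\nu\cdot[X]_{u,t}\nu$. Applying \eqref{eq: self-normalized} to both paths, we obtain
  \begin{equation*}
    v(t)\le\delta^{-2}\int_u^t(\nu\cdot\Delta_{u,r})^2\tr a_r\dd r\le C\int_u^th(v(r))\tr a_r\dd r,\qquad t\in[u,u'].
  \end{equation*}
  Osgood's lemma gives $v\equiv0$, so $[X]_{u,u'}$ has rank one. If $s\ge u$, this yields $\rank[X]_{s,u'}\le1$. If $s<u$, then $[X]_{s,\rho(s)}$ and $[X]_{u,u'}$ both have rank one and dominate the non-zero matrix $[X]_{u,\rho(s)}$. They have the same range, and again $\rank[X]_{s,u'}\le1$. Either way $\rho(s)\ge u'$, a contradiction.

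  \emph{Step 3: $\X_{\rho(s)}\in\cM$ for dyadic $s$.} For $m\ge1$ and $k\ge0$ set
  \begin{equation*}
    \rho_{-1}:=0,\qquad\rho_k:=\rho(k2^{-m}),\qquad\sigma_k:=(k2^{-m}\wedge\theta)\vee\rho_{k-1}.
  \end{equation*}
  Then $\rho_{k-1}\le\sigma_k\le\rho_k$ and $\sigma_k-\rho_{k-1}\le2^{-m}$. On $[\sigma_k,\rho_k]$ we have $a=ww^\top$ for a constant vector $w$ with $w^1=1$, which is $\mathcal F_{\sigma_k}$-measurable by right-continuity. Hence $X_{\sigma_k,t}=wX^1_{\sigma_k,t}$ on this interval, and $\X_{\sigma_k,\rho_k}$ is a power series in $w$.

  Let $\Sym$ denote symmetrization on each level. By Proposition~\ref{prop: shift} with $\ell=1$, each coordinate of $\Sym\X_{\rho_{k-1},\rho_k}$ is a polynomial in the increments of $X$ and $[X]$. So it lies in $\cM$ by Step~2. By \eqref{eq: SDE},
  \begin{equation*}
    E_k:=\X_{\rho_{k-1},\rho_k}-\X_{\sigma_k,\rho_k}-D_{\rho_{k-1},\sigma_k}=\int_{\rho_{k-1}}^{\rho_k}\big(\X_{\rho_{k-1},t}-\X_{\sigma_k\wedge t,t}\big)\dd D_t.
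  \end{equation*}
  Both $\X_{\sigma_k,\rho_k}$ and $D_{\rho_{k-1},\sigma_k}$ are symmetric. For $s=K2^{-m}$, Chen's relation therefore gives
  \begin{equation*}
    \X_{\rho(s)}=1+\sum_{k=0}^K\X_{\rho_{k-1}}\big(\Sym\X_{\rho_{k-1},\rho_k}-1\big)+\sum_{k=0}^K\X_{\rho_{k-1}}(E_k-\Sym E_k).
  \end{equation*}
  The last sum is a stochastic integral against $D$. Each coordinate of its integrand is predictable and tends to zero uniformly as $m\to\infty$, almost surely, by uniform continuity of $\X$. So this sum tends to zero in probability. Level $n$ of the first sum involves only the levels of $\X_{\rho_{k-1}}$ below $n$. By induction on the level, $\X_{\rho(s)}\in\cM$. Letting $s\to\infty$ completes the proof.
\end{proof}

\section{\texorpdfstring{The Brownian It{\^o} signature in $L^q$}{The Brownian Ito signature in Lq}}\label{sec: Brownian}

For Brownian motion, convergence in probability can be improved. We replace Lemma~\ref{lemma: decoupling} by the following variant. It rests on the observation of Douady and Peetre \cite{Pee75} that, for $q<1$, a function and its derivatives can be approximated independently of each other in $L^q$. By a \emph{trigonometric function} we mean a finite real linear combination of the functions $\cos(ux)$ and $\sin(ux)$, $u\in\R$.

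\begin{lemma}\label{lemma: Lq decoupling}
  Let $q\in(0,1)$ and let $\cV_q\subset L^q$ be a closed linear subspace. Let $B$ be Gaussian, $b\in\R$ and $Q_0,\dots,Q_m\in L^2$. If all coefficients of $\exp(zB+z^2b)\sum_jz^jQ_j$ lie in $\cV_q$, then $f(B)Q_j\in\cV_q$ for all $j$ and all trigonometric functions $f$.
\end{lemma}

\begin{proof}
  Multiplying by the deterministic series $\exp(-z^2b)$, we may assume $b=0$. The series then converges in $L^1$ for every $z\in\mathbb C$. Taking imaginary $z$, we find that
  \begin{equation}\label{eq: derivatives}
    \sum_{j=0}^mF^{(j)}(B)Q_j\in\cV_q\qquad\text{for all trigonometric functions }F.
  \end{equation}
  We deduce the assertion from \eqref{eq: derivatives} by induction on $m$. The case $m=0$ is clear.

  Let $m\ge1$, and let $K_N$ be the Fej{\'e}r kernel, normalized to have mean one. There is a $2\pi$-periodic trigonometric function $\psi$ with $\psi^{(m)}=1-K_N$. For $F(x)=n^{-m}\psi(nx+\vartheta)f(x)$, the sum in \eqref{eq: derivatives} equals
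  \begin{equation*}
    f(B)Q_m-K_N(nB+\vartheta)f(B)Q_m+O(1/n)\sum_j|Q_j|,
  \end{equation*}
  where the implied constant does not depend on $\vartheta$. Averaging over $\vartheta$, we find for each $n$ a value with
  \begin{equation*}
    \E\big[|K_N(nB+\vartheta)f(B)Q_m|^q\big]\le\E\big[|f(B)Q_m|^q\big]\,\frac{1}{2\pi}\int_0^{2\pi}K_N(x)^q\dd x.
  \end{equation*}
  The last integral tends to zero as $N\to\infty$, since $K_N\to0$ almost everywhere, $K_N$ is bounded in $L^1$, and $q<1$. Letting first $n\to\infty$ and then $N\to\infty$, we get $f(B)Q_m\in\cV_q$. So the last term of \eqref{eq: derivatives} can be removed, and the induction hypothesis applies.
\end{proof}

\begin{theorem}\label{thm: Brownian}
  Let $W$ be a standard Brownian motion in $\R^d$, $d\ge2$, and let $q\in(0,\infty)$. The iterated It{\^o} integrals
  \begin{equation*}
    \int_{0<t_1<\dots<t_n<T}\d W^{i_1}_{t_1}\cdots\d W^{i_n}_{t_n},\qquad n\ge0,\quad i_1,\dots,i_n\in\{1,\dots,d\},
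  \end{equation*}
  span a dense subspace of $L^q(\sigma(W_t:t\le T))$ if and only if $q<1$.
\end{theorem}

\begin{proof}
  Let $q<1$, and let $\cV_q$ be the closed span in $L^q$. We follow the proof of Proposition~\ref{prop: multipliers} with $\lambda=e_i$ and with Lemma~\ref{lemma: Lq decoupling} in place of Lemma~\ref{lemma: decoupling}. Here $A_t=tI_d$, so $Y_t=te_i$, $g$ and $H$ are deterministic.

  In Steps~1 and~3 of that proof, the linear coefficient of the exponent is Gaussian and the quadratic one is constant. The $Q_j$ are linear combinations of iterated integrals of bounded deterministic functions against $\d W$ and $\d t$, so they lie in $L^2$. Step~1 therefore gives \eqref{eq: jets} with $\cV_q$ in place of $\cV$. As $g$ is deterministic, $\langle\ell_{[n]},\tX_T\rangle\in\cV_q$ follows at once. Then \eqref{eq: twisted} gives
  \begin{equation*}
    f\Big(\int_0^TH\cdot\d W\Big)\langle e_I,\X_T\rangle\in\cV_q
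  \end{equation*}
  for all words $I$ and trigonometric functions $f$. Since $f$ is bounded, multiplication by $f(\int_0^TH\cdot\d W)$ preserves $\cV_q$.

  Given $j$, choose $i\ne j$ and $\alpha=\phi(y^i)\dd y^j$. Then $H_t=\phi(t)e_j$ by \eqref{eq: one-form}. Taking products over $j$, we see that $\cV_q$ contains the sine and cosine of $\int_0^T\phi(t)\cdot\d W_t$ for every $\R^d$-valued polynomial $\phi$. These variables are total in $L^2$, hence in $L^q$.

  Now let $q\ge1$ and $F:=\sin(W^1_{T/2}-\frac12W^1_T)$. An iterated integral that contains a letter other than $1$ is orthogonal to every chaos of $W^1$, hence to $F$. The remaining ones are polynomials in $W^1_T$, and $F$ is centered and independent of $W^1_T$. So the bounded non-zero variable $F$ annihilates the span.
\end{proof}

\begin{remark}
  Our results are qualitative and give no bound on the truncation level. They also do not provide hedging in the mean. For a martingale with all moments, the expectation of a linear functional of the It{\^o} signature is its constant term, so approximations that hold under two martingale measures assigning different prices cannot be uniformly integrable under both. Remark~\ref{rem: sharp} and Theorem~\ref{thm: Brownian} show that such control on rare paths is what the extensions in \cite{CKP26} provide. We do not know whether $\cV=L^0(\sigma(\X_T))$ holds for every random rough path.
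\end{remark}

\appendix

\section{Proof of Lemma~\ref{lemma: self-normalized}}\label{appendix}

We use the method of mixtures of Robbins and Siegmund \cite{RS70}.

\begin{proof}[Proof of Lemma~\ref{lemma: self-normalized}]
  The process
  \begin{equation*}
    M_t:=\int_{\R^d}\exp\Big(\xi\cdot X_{s,t}-\frac12\,\xi\cdot[X]_{s,t}\xi\Big)(1+|\xi|)^{-d-1}\dd\xi,\qquad t\ge s,
  \end{equation*}
  is a non-negative supermartingale with $M_s<\infty$. Hence its supremum $M^*$ over rational $t$ is almost surely finite. So is $\sup_t|X_t|$.

  Fix a rational $t\ge s$, a unit vector $\nu$ and a number $v>\nu\cdot[X]_{s,t}\nu$, and set $x:=\nu\cdot X_{s,t}$. We restrict the integral to $\xi=x\nu/v+\eta$ with $|\eta|\le1$. There the exponent is at least $x^2/(2v)-\frac12\tr[X]_\infty$ plus a linear function of $\eta$. That function has mean zero over the unit ball, so Jensen's inequality gives
  \begin{equation*}
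    M^*\ge c_d\exp\Big(\frac{x^2}{2v}-\frac12\tr[X]_\infty\Big)\Big(2+\frac{|x|}{v}\Big)^{-d-1},
  \end{equation*}
  with $c_d$ the volume of the unit ball. Since $|x|\le2\sup_t|X_t|$, it follows that $x^2\le Ch(v)$, where $C$ is finite and does not depend on $t$, $\nu$ or $v$. We let $v$ decrease to $\nu\cdot[X]_{s,t}\nu$ and use continuity in $t$.
\end{proof}

\begin{thebibliography}{BGLY16}

\bibitem[BGLY16]{BGLY16}
H.~Boedihardjo, X.~Geng, T.~Lyons, and D.~Yang, \emph{The signature of a rough path: uniqueness}, Adv. Math. \textbf{293} (2016), 720--737.

\bibitem[BHS24]{BHS24}
F.~E. Benth, F.~A. Harang, and F.~Straum, \emph{Universal approximation on non-geometric rough paths and applications to financial derivatives pricing}, arXiv:2412.16009 (2024).

\bibitem[CFL$^+$26]{CFL26}
I.~Chevyrev, E.~Ferrucci, D.~Lee, T.~Lyons, H.~Oberhauser, and N.~Tapia, \emph{Orthogonal polynomials on path-space}, arXiv:2602.18808 (2026).

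\bibitem[CKP26]{CKP26}
M.~Ceylan, A.~P. Kwossek, and D.~J. Pr{\"o}mel, \emph{Universal approximation with signatures of non-geometric rough paths}, arXiv:2602.05898 (2026).

\bibitem[FV10]{FV10}
P.~K. Friz and N.~B. Victoir, \emph{Multidimensional stochastic processes as rough paths}, Cambridge University Press, 2010.

\bibitem[GWZ26]{GWZ26}
X.~Guo, B.~Wang, and R.~Zhang, \emph{Tradable It{\^o} signatures: a model-free, interpretable framework for dynamic hedging}, arXiv:2608.18120 (2026).

\bibitem[HL10]{HL10}
B.~Hambly and T.~Lyons, \emph{Uniqueness for the signature of a path of bounded variation and the reduced path group}, Ann. of Math. \textbf{171} (2010), 109--167.

\bibitem[Jon75]{Jon75}
B.~F. Jones, \emph{An approximation theorem of Runge type for the heat equation}, Proc. Amer. Math. Soc. \textbf{52} (1975), 289--292.

\bibitem[Kec95]{Kec95}
A.~S. Kechris, \emph{Classical descriptive set theory}, Springer, 1995.

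\bibitem[LCL07]{LCL07}
T.~Lyons, M.~Caruana, and T.~L{\'e}vy, \emph{Differential equations driven by rough paths}, Lecture Notes in Math., vol. 1908, Springer, 2007.

\bibitem[LLN13]{LLN13}
D.~Levin, T.~Lyons, and H.~Ni, \emph{Learning from the past, predicting the statistics for the future, learning an evolving system}, arXiv:1309.0260 (2013).

\bibitem[LQ13]{LQ13}
Y.~Le~Jan and Z.~Qian, \emph{Stratonovich's signatures of Brownian motion determine Brownian sample paths}, Probab. Theory Related Fields \textbf{157} (2013), 209--223.

\bibitem[Pee75]{Pee75}
J.~Peetre, \emph{A remark on Sobolev spaces. The case $0<p<1$}, J. Approx. Theory \textbf{13} (1975), 218--228.

\bibitem[Reu93]{Reu93}
C.~Reutenauer, \emph{Free Lie algebras}, Oxford University Press, 1993.

\bibitem[RS70]{RS70}
H.~Robbins and D.~Siegmund, \emph{Boundary crossing probabilities for the Wiener process and sample sums}, Ann. Math. Statist. \textbf{41} (1970), 1410--1429.

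\bibitem[RY99]{RY99}
D.~Revuz and M.~Yor, \emph{Continuous martingales and Brownian motion}, third ed., Springer, 1999.

\bibitem[Tal60]{Tal60}
A.~A. Talalyan, \emph{The representation of measurable functions by series}, Russian Math. Surveys \textbf{15} (1960), no.~5.

\end{thebibliography}

\end{document}
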